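# The exact trade-off between efficiency and robustness to outliers under convex penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing a vector of outlier shifts yields regression estimators that are efficient, are computed by convex programming and do not require the error variance. We ask what proportion of outliers such an estimator can withstand, over all choices of loss and penalty. With Gaussian regressors and errors, the threshold is 12.4%. More generally, we find the highest efficiency of a convex estimator that fits noiseless data exactly in the presence of a given proportion of outliers. The upper bound requires no separability, symmetry or smoothness of the loss, and rests on an exact finite-sample formula for the law of the estimator. Sorted $\ell_1$ penalties show that the bound is sharp with high-dimensional controls. In the two-step procedure of Beyhum (2020a), such a penalty preserves efficient inference and lets the first step withstand any proportion of outliers below 12.4%, instead of $O(1/\log n)$.

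**KEYWORDS:** robust regression, high-dimensional regression, exact fit, breakdown point, sorted $\ell_1$ norm.

**MSC 2020 Subject Classification:** Primary 62F35; secondary 62J05, 62J07.

## 1 Introduction

Consider the regression of an outcome $y\in\mathbb R^n$ on a treatment $d\in\mathbb R^n$ and an $n\times p$ matrix of controls $X$,
$$y=\alpha d+X\beta+\gamma+u.\tag{1.1}$$
The parameter of interest is $\alpha$, the error is $u$, and $p$ may exceed $n$. The outlier vector $\gamma$ has at most $\epsilon n$ nonzero entries and may depend on all the other variables.

Beyhum (2020a,b) bases inference on convex programs of the form
$$L(r)=\min_{b\in\mathbb R^p,\ c\in\mathbb R^n}\ \frac{\|r-Xb-c\|_2}{\sqrt n}+\lambda\|b\|_1+P(c),\tag{1.2}$$
up to a normalization of the controls. There $P(c)=\lambda_\gamma\|c\|_1/n$, with $\lambda_\gamma$ of order $\sqrt{\log n}$. The tuning does not involve the error variance, and the resulting estimators are as precise as least squares. The classical conflict between efficiency and robustness thus seems to disappear. However, a proportion $1/\lambda_\gamma^2$ of outliers is enough to defeat this program (Section 2.2). Is this a defect of the $\ell_1$ penalty, or a price that every efficient convex program must pay?

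We show that there is a price, but a much smaller one. An efficient convex estimator can tolerate any proportion of outliers below $\epsilon_*\approx0.124$, and none above. Past $\epsilon_*$, the best efficiency follows an explicit curve, which reaches $2/\pi$ at the threshold $0.239$ of least absolute deviations (LAD).

The constant has a simple origin. Take a standard Gaussian vector $Z$ and change the signs of all but its $\epsilon n$ largest entries. The result is another standard Gaussian vector $d$, and $Z+d$ is sparse. Hence $Z$ is both a typical error vector and the residual of a wrong slope in a noiseless sample with outliers. Efficiency requires the gradient of the loss at $Z$ to point along $Z$. Robustness requires it to have a nonpositive inner product with $d$. The two are compatible only if the $\epsilon n$ largest entries carry at most half of $\|Z\|_2^2$. The outliers in this argument are units with a different treatment effect, which is one of the motivating examples of Beyhum (2020a).

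**Related literature.** The threshold $0.239$ of LAD is due to Dwork et al. (2007) and was extended to sparse regression by Karmalkar and Price (2019). Hössjer (1992) optimizes efficiency for a given breakdown point among S-estimators. Mizera and Müller (1999) study the breakdown of M-estimators when only the responses are corrupted. Multi-stage procedures combine high efficiency with breakdown point $1/2$ (Yohai, 1987; Gervini and Yohai, 2002), but they are not single convex programs.

Other limitations of convex estimators are proved by Chen et al. (2013), Celentano and Montanari (2019), Chen et al. (2020) and Compton and Schramm (2026). They do not concern the efficiency compatible with a given proportion of outliers. Feng et al. (2024) find the most efficient convex M-estimator by projecting the score on monotone functions. Our optimal score is such a projection with one more constraint, and we prove that it is optimal among nonseparable losses as well.

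The estimators that attain our bound belong to known families. They are rank estimators in the tradition of Jaeckel (1972), which Wang et al. (2020) use in high dimensions. The sorted $\ell_1$ penalty of Bogdan et al. (2015) was applied to outliers by Virouleau et al. (2017) and Thompson (2020). Minsker et al. (2022) combine it with the square-root loss and allow an unspecified small proportion of outliers. The number $0.124$ is known as the breakdown point of one particular statistic, the Gaussian rank correlation (Boudt et al., 2012). To our knowledge, its role as a barrier for all convex losses is new, as is the optimal curve.

**Notation.** For $v,w\in\mathbb R^n$, let $\langle v,w\rangle_n=v^\top w/n$ and $\|v\|_n^2=\langle v,v\rangle_n$. The ordered absolute entries of $v$ are $v_1^*\ge\dots\ge v_n^*$. We write $\|h\|_\Sigma^2=h^\top\Sigma h$. Real functions act on vectors entrywise, and $\mathrm{id}$ is the identity function. Throughout, $G\sim\mathcal N(0,1)$ and $Z\sim\mathcal N(0,I_n)$ is independent of $X$. The density and distribution function of $G$ are $\phi$ and $\Phi$, and $q_t=\Phi^{-1}(1-t/2)$. The space $L^2$ has norm $\|f\|_\phi=\mathbb E[f(G)^2]^{1/2}$. We abbreviate "with probability approaching one" to w.p.a.1.

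## 2 Estimation

### 2.1 Framework

Limits are taken as $n\to\infty$. The dimension $p$, the law of $X$ and the coefficients of the controls may change with $n$. Until Section 2.5 the treatment is randomized.

**Assumption 2.1.** *The variables $d,u,X$ are independent, $d\sim\mathcal N(0,I_n)$, and $u\sim\mathcal N(0,\sigma^2I_n)$ for a fixed $\sigma>0$.*

An impossibility result in this model carries over to every model that contains it.

### 2.2 Estimators

A *convex estimator* is a measurable choice of
$$\widehat\alpha\in\arg\min_{a\in\mathbb R}L(y-ad),\tag{2.1}$$
where $L:\mathbb R^n\to\mathbb R$ is convex and its set of global minimizers has Lebesgue measure zero. The loss may depend on $n$, on $\sigma$ and, measurably, on $X$. It may not depend on $d$. Partial minimization preserves convexity, so the definition covers (1.2) with any norm $P$. It also covers other convex losses and penalties, and concomitant scale parameters.

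The estimator has *efficiency* $e>0$ if $\sqrt n(\widehat\alpha-\alpha)\xrightarrow{d}\mathcal N(0,\sigma^2/e)$ when $\gamma=0$. It is efficient if $e=1$.

We measure robustness by the classical exact fit property. Let
$$\mathcal F_\epsilon=\big\{L(X\beta+\gamma)\le L(X\beta+\gamma-td)\ \text{ for all }t\in\mathbb R\text{ and all }\gamma\text{ with }\|\gamma\|_0\le\epsilon n\big\}.$$
On this event, $\alpha$ solves (2.1) on noiseless data, whatever the outliers. The estimator *tolerates* $\epsilon$ if $\Pr(\mathcal F_\epsilon)\to1$.

If $L$ is a norm, as in (1.2), failure of $\mathcal F_\epsilon$ implies breakdown on noisy data. Indeed, by homogeneity and continuity, multiplying $\beta$ and the offending $\gamma$ by $M\to\infty$ sends $|\widehat\alpha|$ to infinity. Huber's estimator with a fixed threshold is different: its error can stay bounded without exact fit, but the bound scales with the threshold instead of the noise.

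For example, take (1.2) with the $\ell_1$ penalty and no controls. Then $L(r)=\|r\|_n$ whenever $\|r\|_\infty\le\lambda_\gamma\|r\|_n$. Let $\gamma_i=\operatorname{sign}(d_i)$ for more than $n/\lambda_\gamma^2$ indices, and $\gamma_i=0$ otherwise. Near $\gamma$ the loss is Euclidean, and $\gamma^\top d>0$, so exact fit fails. With the tuning in the simulations of Beyhum (2020a) and $n=1000$, eighteen outliers suffice.

### 2.3 Upper bound on the efficiency

For $\epsilon\in(0,1)$, define
$$J_\epsilon(z)=\begin{cases}z&\text{if }|z|>q_\epsilon,\\-z&\text{otherwise,}\end{cases}\qquad \mathcal S_\epsilon=\big\{\psi\in L^2:\ \psi\text{ nondecreasing},\ \mathbb E[\psi(G)J_\epsilon(G)]\le0\big\}.$$
Let $\psi_\epsilon$ be the projection of $\mathrm{id}$ on the closed convex cone $\mathcal S_\epsilon$, and set
$$e^\star(\epsilon)=\|\psi_\epsilon\|_\phi^2=\max_{\psi\in\mathcal S_\epsilon\setminus\{0\}}\frac{\mathbb E[G\psi(G)]^2}{\mathbb E[\psi(G)^2]}.$$

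Let $V(\epsilon)=\mathbb E[G^2\mathbf 1_{\{|G|>q_\epsilon\}}]$, and define $\epsilon_*$ by $V(\epsilon_*)=1/2$. Then $q_*=q_{\epsilon_*}\approx1.538$ is the square root of the median of $\chi^2_3$, and $\epsilon_*\approx0.124$. Let also $\epsilon_{\rm LAD}=2\Phi(-\sqrt{2\log2})\approx0.239$.

**Lemma 2.1.** *The following holds:*

*(i) $e^\star(\epsilon)=1$ if and only if $\epsilon\le\epsilon_*$;*

*(ii) if $\epsilon_*<\epsilon<\epsilon_{\rm LAD}$, then $\psi_\epsilon$ is odd and, for some $\mu,\kappa\ge0$,*
$$\psi_\epsilon(z)=\begin{cases}\min\{(1+\mu)z,\kappa\}&\text{if }0<z\le q_\epsilon,\\ \max\{(1-\mu)z,\kappa\}&\text{if }z>q_\epsilon;\end{cases}\tag{2.2}$$

*(iii) $e^\star(\epsilon_{\rm LAD})=2/\pi$, and $e^\star(\epsilon)=0$ for $\epsilon>\epsilon_{\rm LAD}$.*

Computing $e^\star(\epsilon)$ is therefore a maximization over two scalars.

An arbitrary sequence of convex estimators need not have an influence function. The next lemma replaces it. Let $\ell(r)=L(X\beta+r)$ and $\omega(r)=\nabla\ell(r)/\|\nabla\ell(r)\|_2$, which is well defined for almost every $r$.

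**Lemma 2.2.** *Let Assumption 2.1 hold and let $\gamma=0$. For every convex estimator, every $n$ and every $t\in\mathbb R$,*
$$\Pr(\widehat\alpha-\alpha\le t)=\mathbb E\Big[\Phi\Big(\frac t\sigma\,\omega\big(\sqrt{\sigma^2+t^2}\,Z\big)^\top Z\Big)\Big].$$
*Consequently, with $\rho=\omega(\sigma Z)^\top Z/\sqrt n$, for every fixed $x\in\mathbb R$,*
$$\Pr\big(\sqrt n(\widehat\alpha-\alpha)\le\sigma x\big)=\mathbb E[\Phi(x\rho)]+o(1).\tag{2.3}$$

Our main result follows. It puts no restriction on $p$, $X$ or $\beta$.

**Theorem 2.1.** *Let Assumption 2.1 hold and let $\epsilon\in(0,1)$.*

*(i) If a convex estimator tolerates $\epsilon$, then, when $\gamma=0$, for every $x>0$,*
$$\limsup_{n\to\infty}\Pr\big(\sqrt n|\widehat\alpha-\alpha|\le\sigma x\big)\le2\Phi\big(x\sqrt{e^\star(\epsilon)}\big)-1.$$

*(ii) If a convex estimator has efficiency $e>e^\star(\epsilon)$, then $\Pr(\mathcal F_\epsilon)\to0$. In particular, for an efficient convex estimator, exact fit fails w.p.a.1 at every $\epsilon>\epsilon_*$.*

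### 2.4 Attaining the bound

A *score* is a nonzero, odd, nondecreasing function $\psi\in L^2$. It defines the sorted $\ell_1$ norm
$$N_\psi(v)=\frac1n\sum_{i=1}^na_iv_i^*,\qquad a_i=n\int_{(i-1)/n}^{i/n}\psi(q_t)\,dt.$$
By the Cauchy–Schwarz and Jensen inequalities, $N_\psi(v)\le\|\psi\|_\phi\|v\|_n$. Hence, if $\|\psi\|_\phi=1$ and $P=N_\psi$, the minimum over $c$ in (1.2) is attained at $c=r-Xb$. The estimator (2.1) becomes
$$(\widehat\alpha,\widehat\beta)\in\arg\min_{a,b}\ N_\psi(y-ad-Xb)+\lambda\|b\|_1.\tag{2.4}$$

**Assumption 2.2.** *The following holds:*

*(i) the rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\max_j\Sigma_{jj}\le1$, $1/\lambda_{\min}(\Sigma)=O(1)$ and $p\to\infty$;*

*(ii) each vector of coefficients of the controls has at most $s\ge1$ nonzero entries, and $s\log(p)/n\to0$;*

*(iii) $\lambda=A\sqrt{\log(p)/n}$, where the constant $A$ exceeds a sufficiently large absolute constant.*

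**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold, and let $\psi$ be a score with $\|\psi\|_\phi=1$.*

*(i) The estimator (2.4) has efficiency $\mathbb E[G\psi(G)]^2$.*

*(ii) It tolerates $\epsilon$ if*
$$\theta:=\frac{2\,\mathbb E[G\psi(G)\mathbf 1_{\{|G|>q_\epsilon\}}]}{\mathbb E[G\psi(G)]}<1.$$
*In that case, uniformly over $\|\gamma\|_0\le\epsilon n$ and over all minimizers,*
$$\big((\widehat\alpha-\alpha)^2+\|\widehat\beta-\beta\|_\Sigma^2\big)^{1/2}\le\frac{2\theta}{1-\theta^2}\,\sigma+o_{\rm P}(1).$$

The condition $\theta<1$ is equivalent to $\mathbb E[\psi(G)J_\epsilon(G)]<0$. For $\epsilon<\epsilon_*$, it holds for $\psi=\mathrm{id}$, which is efficient. For $\epsilon<\epsilon_{\rm LAD}$, it holds for the normalized version of $\psi_\epsilon+\eta\operatorname{sign}$ with any $\eta>0$, by (4.1) below. The efficiency of this score tends to $e^\star(\epsilon)$ as $\eta\to0$. Together with Theorem 2.1, this identifies the optimal curve.

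**Corollary 2.1.** *Under Assumptions 2.1 and 2.2, for every $\epsilon\in(0,\epsilon_{\rm LAD})$, the supremum of the efficiencies of convex estimators that tolerate $\epsilon$ equals $e^\star(\epsilon)$.*

### 2.5 Two-step estimator

We now turn to the setting of Beyhum (2020a). There is a fixed number $K$ of treatments, which depend on the controls and have outliers of their own:
$$d^k=X\beta^k+\gamma^k+\xi^k\quad(k=1,\dots,K),\qquad y=\sum_{k=1}^K\alpha_kd^k+X\beta+\gamma+u.$$
The vector $\alpha$ is fixed. Writing $d^0=y$, substitution gives $d^0=X\beta^0+\gamma^0+\xi^0$ with $\xi^0=\sum_k\alpha_k\xi^k+u$. Let $\sigma_k^2$ be the variance of the entries of $\xi^k$.

**Assumption 2.3.** *The following holds:*

*(i) the rows of $(\xi^1,\dots,\xi^K)$ are i.i.d. $\mathcal N(0,\Sigma_\xi)$, with $\Sigma_\xi$ fixed and positive definite;*

*(ii) $u\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma>0$ fixed, and $u$, $X$ and $(\xi^1,\dots,\xi^K)$ are independent;*

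*(iii) $\|\gamma^k\|_0\le\epsilon n$ for $k=0,\dots,K$.*

Fix $\delta\in(0,1]$ and take
$$P=N_{\bar\psi},\qquad\bar\psi(z)=(1+\delta)\operatorname{sign}(z)\max\{|z|,q_*\}.$$
This is an $\ell_1$ penalty of constant level, with a surcharge on the largest 12.4% of the entries.

Apart from the penalty, we follow Beyhum (2020a). Let $(\widehat\beta^k,\widehat\gamma^k)$ solve (1.2) with $r=d^k$, and set $\widehat\xi^k=d^k-X\widehat\beta^k-\widehat\gamma^k$. Let $\widetilde\alpha$ be the least squares coefficient of $\widehat\xi^0$ on $\widehat\xi^1,\dots,\widehat\xi^K$, let $\widehat\sigma^2$ be the mean squared residual, and let $\widehat\Sigma_\xi=(\langle\widehat\xi^k,\widehat\xi^l\rangle_n)_{1\le k,l\le K}$.

**Theorem 2.3.** *Let Assumptions 2.2 and 2.3 hold.*

*(i) Suppose that $\epsilon$ is fixed and $V(\epsilon)<1/(1+(1+\delta)^2)$. There is a constant $C=C(\epsilon,\delta)$ such that, w.p.a.1, for all $k$ and all admissible $\gamma^k$,*
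$$\|\widehat\beta^k-\beta^k\|_\Sigma+\|\widehat\xi^k\|_n\le C\sigma_k,\qquad\langle\widehat\xi^k,\xi^k\rangle_n\ge\sigma_k^2/C.$$

*(ii) Suppose that $s\log p=o(\sqrt n)$ and $\epsilon=o(1/(\sqrt n\log n))$. Then*
$$\sqrt n(\widetilde\alpha-\alpha)\xrightarrow{d}\mathcal N(0,\sigma^2\Sigma_\xi^{-1}),\qquad\widehat\sigma\xrightarrow{\Pr}\sigma,\qquad\widehat\Sigma_\xi\xrightarrow{\Pr}\Sigma_\xi.$$

Part (ii) recovers the inference of Beyhum (2020a) under the rate conditions given there for the Gaussian case. Part (i) covers any $\epsilon<\epsilon_*$ once $\delta$ is small enough. For $K=1$, it implies that $\widetilde\alpha$ stays bounded whatever the size of the outliers.

Although $\widetilde\alpha$ is not of the form (2.1), the same threshold governs its sign.

**Proposition 2.1.** *Let Assumptions 2.2 and 2.3 hold, with $K=1$, $\alpha\ne0$ and $\gamma^1=0$.*

*(i) In the setting of Theorem 2.3(i), if $\sigma<\sigma_0/C^2$, then w.p.a.1 $\alpha\widetilde\alpha>0$ for all admissible $\gamma^0$.*

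*(ii) Let $\epsilon>\epsilon_*$. Take any first step that computes $\widehat\xi^k$ from $(d^k,X)$ and satisfies $\|\widehat\xi^k-\xi^k\|_n=o_{\rm P}(1)$ without outliers. Then, for some admissible $\gamma^0$, $\alpha\widetilde\alpha<0$ w.p.a.1.*

These results have three limits. Gaussianity is used in an essential way. Theorem 2.1 does not cover losses that reweight observations according to $d$ or depend on a preliminary fit to $y$. Finally, for treatments that depend on the controls, we treat only the efficient end of the curve.

## 3 Computation

Let $F_k(v)=\sum_{i\le k}v_i^*$ and $a_{n+1}=0$. Then
$$N_\psi=\frac1n\sum_{k=1}^n(a_k-a_{k+1})F_k,\qquad F_k(v)=\min_{t\ge0}\Big\{kt+\sum_{i=1}^n(|v_i|-t)_+\Big\}.\tag{3.1}$$
Thus (2.4) is a linear program, and each first step of Section 2.5 is a second-order cone program. Both have polynomial size, and neither involves $\sigma$.

The weights of $\psi_\epsilon$ and $\bar\psi$ are obtained from $\int_0^tq_v\,dv=2\phi(q_t)$. In the alternating scheme of Beyhum (2020a), soft thresholding would be replaced by the proximal map of the sorted norm, which costs $O(n\log n)$ operations (Bogdan et al., 2015).

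## 4 Proofs

### 4.1 Proof of Lemma 2.1

We have $\mathbb E[GJ_\epsilon(G)]=2V(\epsilon)-1$, so $\mathrm{id}\in\mathcal S_\epsilon$ if and only if $\epsilon\le\epsilon_*$. This proves (i).

The isometry $\psi\mapsto-\psi(-\,\cdot)$ preserves $\mathcal S_\epsilon$ and $\mathrm{id}$, so $\psi_\epsilon$ is odd. Moreover,
$$\mathbb E[\operatorname{sign}(G)J_\epsilon(G)]=\sqrt{2/\pi}\,\big(2\exp(-q_\epsilon^2/2)-1\big)\tag{4.1}$$
has the sign of $\epsilon-\epsilon_{\rm LAD}$. For odd nondecreasing $\psi$,
$$\mathbb E[\psi(G)J_\epsilon(G)]=\mathbb E\big[(\psi(|G|)-\psi(q_\epsilon))J_\epsilon(|G|)\big]+\psi(q_\epsilon)\,\mathbb E[\operatorname{sign}(G)J_\epsilon(G)].$$
The first integrand is nonnegative, and $\psi(q_\epsilon)\ge0$. At $\epsilon_{\rm LAD}$, the odd elements of $\mathcal S_\epsilon$ are therefore the nonnegative multiples of $\operatorname{sign}$. Beyond $\epsilon_{\rm LAD}$, the only one is $0$. This proves (iii).

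For $\epsilon<\epsilon_{\rm LAD}$, the function $\operatorname{sign}$ satisfies the linear constraint strictly. Hence there is a Lagrange multiplier $\mu\ge0$ such that $\psi_\epsilon$ is the nondecreasing function closest to $\mathrm{id}-\mu J_\epsilon$. Put $\kappa=\psi_\epsilon(q_\epsilon)$. Then $\psi_\epsilon\le\kappa$ on $(0,q_\epsilon]$ and $\psi_\epsilon\ge\kappa$ on $(q_\epsilon,\infty)$. The odd extension of the right side of (2.2) is nondecreasing and is pointwise at least as close to $\mathrm{id}-\mu J_\epsilon$. Uniqueness of the projection gives (ii). ∎

### 4.2 Proof of Lemma 2.2

Condition on $X$. Let $v=\sqrt{\sigma^2+t^2}$ and
$$Z=(u-td)/v,\qquad Z'=(\sigma d+tu/\sigma)/v.$$
These are independent standard Gaussian vectors, and $d=(\sigma Z'-tZ)/v$.

The convex function $f(t')=\ell(u-t'd)$ is minimized at $\widehat\alpha-\alpha$. Almost surely it is differentiable at $t$, and $f'(t)=-\nabla\ell(vZ)^\top d$ has the sign of
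$$(t/\sigma)\,\omega(vZ)^\top Z-\omega(vZ)^\top Z'.$$
Given $Z$, the variable $\omega(vZ)^\top Z'$ is standard normal, so $f'(t)\neq0$ almost surely. If $f'(t)>0$ then $\widehat\alpha-\alpha<t$, and if $f'(t)<0$ then $\widehat\alpha-\alpha>t$. This proves the exact formula and shows that the law of $\widehat\alpha$ has no atoms.

For $t=\sigma x/\sqrt n$, the formula reads $\mathbb E[\Phi(x\,\omega(r)^\top r/(v\sqrt n))]$ with $r\sim\mathcal N(0,v^2I_n)$. The Kullback–Leibler divergence between this law and $\mathcal N(0,\sigma^2I_n)$ is $O(1/n)$. Also, $\sup_z|\Phi(z\sigma/v)-\Phi(z)|\to0$. Pinsker's inequality gives (2.3). ∎

### 4.3 Proof of Theorem 2.1

Write $\omega=\omega(\sigma Z)$. We derive one constraint on $\omega$ from exact fit and a family of constraints from convexity. We then combine them by duality.

#### 4.3.1 The constraint from exact fit

For large $n$, let $J^n=J_{\epsilon-n^{-1/4}}$. The vector $J^n(Z)$ is standard Gaussian and independent of $X$. The vector $\gamma=\sigma(Z+J^n(Z))$ has at most $\epsilon n$ nonzero entries w.p.a.1.

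Apply the definition of $\mathcal F_\epsilon$ with $d=J^n(Z)$, this $\gamma$ and $t=\sigma$. With probability at least $\Pr(\mathcal F_\epsilon)-o(1)$, we get $\ell(\sigma Z+\sigma J^n(Z))\le\ell(\sigma Z)$. By the gradient inequality,
$$\Pr\big(\omega^\top J^n(Z)\le0\big)\ge\Pr(\mathcal F_\epsilon)-o(1).\tag{4.2}$$

#### 4.3.2 The constraints from convexity

**Lemma 4.1.** *Let $H\ge0$ be smooth with compact support, and let $g=H'/\phi$. Then $(\omega^\top g(Z))_+=O_{\rm P}(1)$.*

**Proof.** For nondecreasing $\psi$, we have $\mathbb E[\psi(G)g(G)]=-\int H\,d\psi\le0$. Since $g$ is Lipschitz, $T=\mathrm{id}+\tau g$ is increasing for some $\tau>0$.

Let $\varphi$ be convex and Lipschitz on $\mathbb R$, with right derivative $\varphi'$. Then
$$\varphi(T(z))\le\varphi(z)+\tau\varphi'(T(z))g(z).$$
As $\varphi'\circ T$ is nondecreasing, $\mathbb E\varphi(T(G))\le\mathbb E\varphi(G)$. Replacing one coordinate at a time gives
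$$\mathbb E D(T(Z))\le\mathbb E D(Z)\quad\text{for every convex Lipschitz }D:\mathbb R^n\to\mathbb R.\tag{4.3}$$

Condition on $X$ and fix $\eta\in(0,1)$. Let $k$ be an $\eta$-quantile of $\ell(\sigma Z)$. Let $\mathcal K=\{z:\ell(\sigma z)\le k\}$, and let $D$ be the Euclidean distance to $\mathcal K$. The function $D$ is convex and 1-Lipschitz, and $\Pr(D(Z)=0)\ge\eta$. By the Gaussian Poincaré inequality,
$$\eta\,(\mathbb E D(Z))^2\le\operatorname{var}D(Z)\le1.$$
Hence (4.3) gives $\mathbb E D(T(Z))\le\eta^{-1/2}$.

With probability at least $1-\eta$, we have $\ell(\sigma Z)\ge k$. In that case $\omega^\top(z-Z)\le0$ for all $z\in\mathcal K$. Taking for $z$ the point of $\mathcal K$ closest to $T(Z)$,
$$\tau\,\omega^\top g(Z)=\omega^\top(T(Z)-z)+\omega^\top(z-Z)\le D(T(Z)).$$
By Markov's inequality, $\Pr(\omega^\top g(Z)>\tau^{-1}\eta^{-3/2})\le2\eta$ for every $n$. ∎

#### 4.3.3 Conclusion

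Let $\mathcal C\subset L^2$ be the convex cone of functions $\mu J_\epsilon+g$, with $\mu\ge0$ and $g$ as in Lemma 4.1. A locally integrable function has a nonnegative distributional derivative exactly when it has a nondecreasing version. The polar cone of $\mathcal C$ is therefore $\mathcal S_\epsilon$. By Moreau's decomposition, the distance from $\mathrm{id}$ to $\mathcal C$ is $\|\psi_\epsilon\|_\phi=\sqrt{e^\star(\epsilon)}$.

Fix $\eta>0$, and choose $\mu,g$ with $\|\mathrm{id}-\mu J_\epsilon-g\|_\phi<\sqrt{e^\star(\epsilon)}+\eta$. Since $\|\omega\|_2=1$,
$$\rho\le\|Z-\mu J^n(Z)-g(Z)\|_n+\frac{\mu\,\omega^\top J^n(Z)}{\sqrt n}+\frac{\omega^\top g(Z)}{\sqrt n}.$$
The first term tends in probability to $\|\mathrm{id}-\mu J_\epsilon-g\|_\phi$, because $\|J^n-J_\epsilon\|_\phi\to0$. With (4.2) and Lemma 4.1, we obtain
$$\Pr\big(\rho\le\sqrt{e^\star(\epsilon)}+\eta\big)\ge\Pr(\mathcal F_\epsilon)-o(1).\tag{4.4}$$
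By (2.3), $\Pr(\sqrt n|\widehat\alpha-\alpha|\le\sigma x)=\mathbb E[2\Phi(x\rho)-1]+o(1)$. Part (i) follows from (4.4) by letting $\eta\to0$.

For (ii), note that $|\rho|\le\|Z\|_n$. Thus $\rho$ is tight, and any subsequential limit $\rho_\infty$ lies in $[-1,1]$. By (2.3), $\mathbb E\Phi(x\rho_\infty)=\Phi(x\sqrt e)$ for all $x$. All odd Taylor coefficients of $\Phi$ are nonzero, so $\rho_\infty$ has the same odd moments as the constant $\sqrt e$. In particular $e\le1$.

By polynomial approximation, $\mathbb Ef(\rho_\infty)=f(\sqrt e)$ for every odd continuous $f$ on $[-1,1]$. Choosing $f$ with a unique maximum at $\sqrt e$ shows that $\rho_\infty=\sqrt e$. Hence $\rho\to\sqrt e$ in probability, and (4.4) with small $\eta$ gives $\Pr(\mathcal F_\epsilon)\to0$. ∎

### 4.4 Proof of Theorem 2.2

#### 4.4.1 Two lemmas

Let $\lambda_0=C_0\sqrt{\log(p)/n}$, where $C_0$ is a large absolute constant. By Assumption 2.2(iii), we may take $\lambda/\lambda_0$ larger than any given absolute constant.

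**Lemma 4.2.** *Let $W$ have at most $p+2$ columns and $n$ i.i.d. $\mathcal N(0,\Gamma)$ rows, with $\Gamma_{jj}\le1$. Let $F$ be a deterministic seminorm with $F\le\|\cdot\|_n$. Then, w.p.a.1,*
$$\big|F(Wx)-\|x\|_\Gamma\,\mathbb EF(Z)\big|\le\lambda_0\|x\|_1\quad\text{for all }x.$$

**Proof.** Theorem 11.1.5 in Vershynin (2018) states the following. If $B$ has i.i.d. standard normal entries, and $F\le b\|\cdot\|_2$ is positively homogeneous and subadditive, then for any set $T$,
$$\mathbb E\sup_{v\in T}|F(Bv)-\mathbb EF(Bv)|\le Cb\,\mathbb E\sup_{v\in T}|\zeta^\top v|,$$
where $\zeta$ is standard Gaussian and $C$ is absolute.

Take $b=n^{-1/2}$ and $T=\{\Gamma^{1/2}x:\|x\|_1\le1\}$. The right side is at most $C\sqrt{2\log(2p+4)/n}$. Since $T$ lies in the Euclidean unit ball, the supremum on the left is an $n^{-1/2}$-Lipschitz function of $B$. Its variance is thus at most $1/n$. Conclude by Chebyshev's inequality, $p\to\infty$ and homogeneity. ∎

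For $N=N_\psi$, let $N^m(v)=n^{-1}\sum_{i\le m}a_iv_i^*$.

**Lemma 4.3.** *Let $\psi$ be a score.*

*(i) If $\|\gamma\|_0\le m$, then for all $r,z\in\mathbb R^n$,*
$$N(\gamma+r+z)-N(\gamma+r)\ge N(r+z)-N(r)-2N^m(z).$$

*(ii) If $f\in L^2$ is odd and nondecreasing and $m/n\to\epsilon\in(0,1]$, then $N^m(f(Z))\to\mathbb E[\psi(G)f(G)\mathbf 1_{\{|G|>q_\epsilon\}}]$ in probability and in mean.*

**Proof.** (i) Replacing $F_k$ by $F_{\min(k,m)}$ in the first identity of (3.1) gives $N^m$. It therefore suffices to treat $N=F_k$.

Let $I(v)$ index the $k$ largest absolute entries of $v$, with ties broken by index. Then $w(v)=\operatorname{sign}(v)\mathbf 1_{I(v)}$ is a subgradient of $F_k$ at $v$. Let $S$ be the support of $\gamma$, and put $j=|I(v)\cap S|$ and $j'=|I(v+\gamma)\cap S|$. The vectors $v$ and $v+\gamma$ agree outside $S$, so $I(v)\setminus S$ and $I(v+\gamma)\setminus S$ are nested. Hence
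$$\|w(v+\gamma)-w(v)\|_1\le j+j'+|j-j'|\le2\min(k,m),\qquad\|w(v+\gamma)-w(v)\|_\infty\le2.$$
It follows that $|(w(v+\gamma)-w(v))^\top z|\le2F_{\min(k,m)}(z)$. Integrate this along $v=r+tz$, $t\in[0,1]$.

(ii) The step functions $t\mapsto a_{\lceil nt\rceil}$ converge to $\psi(q_t)$ in $L^2(0,1)$. Realize $Z$ as the first $n$ terms of an i.i.d. sequence. Almost surely, the functions $t\mapsto f(Z)^*_{\lceil nt\rceil}$ converge to $f(q_t)$ almost everywhere, and their norms converge. They therefore converge in $L^2(0,1)$. Taking inner products on $(0,m/n)$ gives the limit. The bound $N^m(f(Z))\le\|\psi\|_\phi\|f(Z)\|_n$ gives uniform integrability. ∎

We also use the following consequence of Assumption 2.2, valid for all $h$:
$$\lambda(\|\beta+h\|_1-\|\beta\|_1)\ge\lambda\|h\|_1-2\lambda\sqrt s\,\|h\|_2\ge\lambda\|h\|_1-o(1)\|h\|_\Sigma.\tag{4.5}$$

#### 4.4.2 Proof of (ii)

Let $\nu=\mathbb E[G\psi(G)]>0$ and $m=\lfloor\epsilon n\rfloor$. For $t\in\mathbb R$ and $h\in\mathbb R^p$, put $\Delta=(t^2+\|h\|_\Sigma^2)^{1/2}$. Apply Lemma 4.2 to $W=(u/\sigma,d,X)$ and use Lemma 4.3(ii). W.p.a.1, for all $t,h$,
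$$\big|N(u-td-Xh)-\nu\sqrt{\sigma^2+\Delta^2}\big|\le o(1)(\sigma+\Delta)+\lambda_0\|h\|_1,\tag{4.6}$$
$$2N^m(td+Xh)\le(\theta\nu+o(1))\Delta+2\lambda_0\|h\|_1.$$
The $o(1)$ terms are deterministic, and (4.6) also holds with $u$ and $\sigma$ replaced by $0$.

Combine these bounds with Lemma 4.3(i), (4.5) and $\lambda\ge3\lambda_0$. For every admissible $\gamma$, the objective (2.4) at $(\alpha+t,\beta+h)$, minus its value at $(\alpha,\beta)$, is at least
$$\nu\big(\sqrt{\sigma^2+\Delta^2}-\sigma-\theta\Delta\big)-o(1)(\sigma+\Delta).$$
Without noise, this is $(\nu(1-\theta)-o(1))\Delta$, so $\mathcal F_\epsilon$ holds. With noise, every minimizer satisfies
$$\sqrt{\sigma^2+\Delta^2}\le(1+o(1))\sigma+(\theta+o(1))\Delta.$$
Squaring and solving for $\Delta$ gives the stated bound.

#### 4.4.3 Proof of (i)

Write $u=\sigma Z$ and $w=n\nabla\ell(u)$, so that $\rho=\langle w,Z\rangle_n/\|w\|_n$. The loss $L$ is a norm bounded by $N$. Hence $\langle w,v\rangle_n\le N(v)$ for all $v$, and in particular $\|w\|_n\le1$.

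By convexity, (4.5) and (4.6), w.p.a.1,
$$\langle w,u\rangle_n\ge\ell(u)-\ell(0)\ge\min_h\{N(u-Xh)+\lambda\|\beta+h\|_1\}-\lambda\|\beta\|_1\ge\sigma(\nu-o(1)).$$
Since also $\langle w,Z\rangle_n\le N(Z)\to\nu$, we get $\langle w,Z\rangle_n\to\nu$ in probability.

Let $g$ be odd and Lipschitz, and choose $\tau>0$ such that $\mathrm{id}-\tau g$ is nondecreasing. By Lemma 4.3(ii),
$$\langle w,Z-\tau g(Z)\rangle_n\le N(Z-\tau g(Z))=\nu-\tau\,\mathbb E[\psi(G)g(G)]+o_{\rm P}(1).$$
Therefore $\|w\|_n\|g\|_\phi\ge\mathbb E[\psi(G)g(G)]-o_{\rm P}(1)$. Letting $g$ approach $\psi$ in $L^2$ shows that $\|w\|_n\to1$ in probability. Thus $\rho\to\nu$, and (2.3) gives efficiency $\nu^2$. ∎

### 4.5 Proof of Theorem 2.3

When treating a single equation, we drop the index $k$ and assume $\sigma_k=1$, by homogeneity. Let $Q(b,c)$ be the objective in (1.2) with $r=X\beta+\gamma+\xi$. Let $m=\lfloor\epsilon n\rfloor$.

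#### 4.5.1 Proof of (i)

Let $N=N_{\rm id}$, with weights $a_i$, and let $V=V(\epsilon)$. Since $\epsilon<\epsilon_*$, the first $m$ weights of $P$ equal $(1+\delta)a_i$. The others are at least $a_i$. The hypothesis says that $(1+\delta)^2V<1-V$. Any $\tau$ slightly above $(1+\delta)V/(1-V)$ therefore satisfies
$$\tau<1,\qquad\tau(1-V)>(1+\delta)V,\qquad(1+\delta)^2V+\tau^2(1-V)<1.$$

Take a set $S$ of size $m$ containing the support of $\gamma$. Given $h$, put $z=\xi-Xh$ and build a vector $w$ as follows. On $S$, place $(1+\delta)a_1,\dots,(1+\delta)a_m$, with the signs and order of the entries of $\gamma$. Outside $S$, place $\tau a_{m+1},\dots,\tau a_n$, with the signs and order of the entries of $z$.

For large $n$, $\|w\|_n\le1-c_1$ with $c_1=c_1(\epsilon,\delta)>0$. Moreover, $\langle w,c\rangle_n\le P(c)$ for all $c$, with equality at $c=\gamma$. By Lemmas 4.2 and 4.3(ii), w.p.a.1 and uniformly in $h$ and $\gamma$,
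$$\langle w,z\rangle_n\ge\tau(N-N^m)(z)-(1+\delta)N^m(z)\ge2c_2\sqrt{1+\|h\|_\Sigma^2}-4\lambda_0\|h\|_1,$$
with $c_2=c_2(\epsilon,\delta)>0$.

Let $Q_0=P(\gamma)+\lambda\|\beta\|_1$. Apply $\|v\|_n\ge c_1\|v\|_n+\langle w,v\rangle_n$ to $v=\gamma+z-c$, and use (4.5). For all $h$ and $c$,
$$Q(\beta+h,c)-Q_0\ge c_1\|\gamma+z-c\|_n+c_2\sqrt{1+\|h\|_\Sigma^2}+\tfrac12\lambda\|h\|_1.\tag{4.7}$$
At a minimizer, the left side is at most $Q(\beta,\gamma)-Q_0=\|\xi\|_n\le2$ w.p.a.1. This proves the first inequality of the theorem. It also gives $\lambda\|\widehat h\|_1\le4$, where $\widehat h=\widehat\beta-\beta$.

By the optimality conditions, there is $\widehat w$ with
$$\|\widehat w\|_n\le1,\qquad\widehat\xi=\|\widehat\xi\|_n\widehat w,\qquad\widehat w/n\in\partial P(\widehat\gamma),\qquad X^\top\widehat w/n\in\lambda\,\partial\|\widehat\beta\|_1.$$
Hence
$$Q(\widehat\beta,\widehat\gamma)=\langle\widehat w,X\beta+\gamma+\xi\rangle_n\le Q_0+\langle\widehat w,\xi\rangle_n,$$
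and (4.7) gives $\langle\widehat w,\xi\rangle_n\ge c_2$.

It remains to bound $\|\widehat\xi\|_n$ from below. All weights of $P$ are at least $q_*$, so $|\widehat w_i|\ge q_*$ whenever $\widehat\gamma_i\ne0$. Thus $\|\widehat\gamma\|_0\le n/q_*^2<0.43n$. Consequently, $\widehat\xi$ and $\xi-X\widehat h$ differ in at most $j=\lfloor0.6n\rfloor$ entries. Applying Lemma 4.2 to $F_n/n$ and $F_j/n$,
$$\|\widehat\xi\|_n\ge\frac{(F_n-F_j)(\xi-X\widehat h)}n\ge\mathbb E\big[|G|\mathbf 1_{\{|G|\le q_{0.6}\}}\big]-\frac{8\lambda_0}\lambda-o(1).$$
For $A$ large enough, this exceeds a positive absolute constant. The second inequality follows.

#### 4.5.2 Proof of (ii)

Let $\vartheta=(1+\delta/2)/(1+\delta)\in[3/4,1)$. We first show that, w.p.a.1,
$$|\langle\xi,Xh+f\rangle_n|\le\vartheta\|\xi\|_n\big(\lambda\|h\|_1+P(f)\big)\quad\text{for all }h,f.\tag{4.8}$$
Conditionally on $\xi$, a union bound gives $\|X^\top\xi\|_\infty/n\le2\|\xi\|_n\sqrt{\log(p)/n}$ w.p.a.1. This handles the term in $h$.

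For the term in $f$, since $\|\xi\|_n\to1$, it suffices that w.p.a.1
$$\xi_i^*\le(1+\delta/4)\max\{q_{i/n},q_*\}\quad\text{for all }i.\tag{4.9}$$
For $B>3$,
$$\sum_{i=1}^n\Pr\big(\xi_i^*>q_{i/(Bn)}\big)\le\sum_{i=1}^n\binom ni\Big(\frac i{Bn}\Big)^i\le\frac3{B-3}.$$
Since $q_{t/B}/q_t\to1$ as $t\to0$, there is $t_0=t_0(B,\delta)>0$ such that (4.9) holds for all $i\le t_0n$, except with probability $3/(B-3)$. For $i>t_0n$, it holds w.p.a.1 by uniform convergence of empirical quantiles. Letting $B\to\infty$ proves (4.9).

Now set
$$h=\widehat\beta-\beta,\qquad f=\widehat\gamma-\gamma,\qquad v=Xh+f=\xi-\widehat\xi,\qquad R=\lambda\|h\|_1+P(f).$$
Let $r_n=\lambda\sqrt s+\sqrt{\epsilon\log(2/\epsilon)}$. Below, $C$ is a constant that may change from line to line.

The Cauchy–Schwarz inequality and $q_t^2\le2\log(2/t)$ give $P^m(f)\le Cr_n\|f\|_n$. By convexity and (4.8), $\|\xi-v\|_n-\|\xi\|_n\ge-\vartheta R$. By optimality, (4.5) and Lemma 4.3(i) with $r=0$,
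$$\|\xi-v\|_n-\|\xi\|_n\le-R+Cr_n(\|h\|_\Sigma+\|f\|_n).$$
Hence $R\le Cr_n(\|h\|_\Sigma+\|f\|_n)$.

Apply Lemma 4.2 to $\|\cdot\|_1/n$, which is bounded by both $P$ and $\|\cdot\|_n$, and then to $\|\cdot\|_n$. This gives
$$\sqrt{2/\pi}\,\|h\|_\Sigma\le\|v\|_n+R,\qquad\|f\|_n\le\|v\|_n+\|h\|_\Sigma+R.$$
As $r_n\to0$, we deduce $R\le Cr_n\|v\|_n$.

Optimality also gives $\|\xi-v\|_n\le\|\xi\|_n+R$. Squaring and using (4.8) yields $\|v\|_n^2\le4R\|\xi\|_n+R^2$. Therefore, whenever $r_n\to0$, w.p.a.1
$$\|\widehat\xi-\xi\|_n\le Cr_n,\qquad R\le Cr_n^2.\tag{4.10}$$

Restore the indices. By (4.8) for $\xi^l$ and (4.10) for equation $k$, we have $\langle\xi^l,\widehat\xi^k-\xi^k\rangle_n=O_{\rm P}(r_n^2)$. Thus
$$\langle\widehat\xi^k,\widehat\xi^l\rangle_n=\langle\xi^k,\xi^l\rangle_n+O_{\rm P}(r_n^2),\qquad0\le k,l\le K,$$
and $r_n^2=o(n^{-1/2})$ by hypothesis.

The statistics $\widetilde\alpha$, $\widehat\sigma^2$ and $\widehat\Sigma_\xi$ are smooth functions of this Gram matrix near its limit. They therefore differ by $o_{\rm P}(n^{-1/2})$ from their counterparts in the regression $\xi^0=\sum_k\alpha_k\xi^k+u$. The classical limit theory of least squares completes the proof. ∎

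### 4.6 Proof of Proposition 2.1

(i) Since $\gamma^1=0$, (4.10) gives $\|\widehat\xi^1-\xi^1\|_n=o_{\rm P}(1)$. By Theorem 2.3(i), uniformly in $\gamma^0$,
$$\alpha\langle\widehat\xi^0,\widehat\xi^1\rangle_n=\langle\widehat\xi^0,\xi^0-u\rangle_n+o_{\rm P}(1)\ge\sigma_0^2/C-C\sigma_0\sigma+o_{\rm P}(1).$$
The constant on the right is positive.

(ii) Take $\epsilon'\in(\epsilon_*,\epsilon)$ and $\zeta=-\sigma_0J_{\epsilon'}(\xi^0/\sigma_0)$. The vector $\gamma^0=\zeta-\xi^0$ is admissible w.p.a.1; on the complementary event, replace it by $0$. The vector $\zeta$ has the law of $\xi^0$ and is independent of $X$. Hence $(X\beta^0+\zeta,X)$ is distributed as a sample without outliers, and $\|\widehat\xi^0-\zeta\|_n=o_{\rm P}(1)$. Since $\mathbb E[\xi_i^1\mid\xi_i^0]=\alpha\sigma_1^2\xi_i^0/\sigma_0^2$,
$$\widetilde\alpha\xrightarrow{\Pr}\frac{\mathbb E[\zeta_i\xi_i^1]}{\sigma_1^2}=\alpha\big(1-2V(\epsilon')\big).$$
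The result follows from $V(\epsilon')>1/2$. ∎
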